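# Outlier Detection Without Knowing $k$ Must Remove $z\ln z$ Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier detectors are often run before the number of clusters is chosen. Jiang and Zhou showed that this loses only a constant factor for *robust $k$-Means* with $z$ outliers, provided that every optimal cluster has at least $cz$ points for some $c>1$. Their $K$-Nearest-Neighbor rule never reads $k$, and it removes exactly $z$ points. We determine how far this assumption can be relaxed, for every detector whose output does not depend on $k$. If the optimal clusters have at least $s$ points, a bounded approximation ratio is possible if and only if the detector may remove
$$D(z,s)=z+\sum_{i=1}^{\lfloor z/s\rfloor}\big(\lfloor z/i\rfloor-1\big)$$
points. This threshold jumps from $z$ to $2z-1$ at $c=1$. With no assumption, it is the divisor sum $\sum_{i\le z}\lfloor z/i\rfloor=z\ln z+O(z)$. In that case, $t\le z$ further removals give an optimal ratio of $\Theta(z/(t+1))$, and $O_\epsilon(z\log z)$ removals give ratio $1+\epsilon$. The lower bounds are unconditional and hold on the real line.

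## 1 Introduction

A few distant points can dominate the $k$-Means objective. The robust $k$-Means problem [3] therefore allows a solution to discard $z$ points. A natural approach is to remove suspected outliers first and then run a standard clustering algorithm [7, 9].

Jiang and Zhou [9] analyzed this approach for the KNN heuristic [14], which ranks points by the distance to their $K$-th nearest neighbor. Suppose that every optimal cluster has at least $cz$ points, where $c>1$. They proved that removing the $z$ highest-ranked points leaves an instance whose $k$-Means cost is within a constant factor of the robust optimum. For $c=3$ the factor is $9$, and a variant of the score achieves $5.98$.

Their theorem has a further consequence. The removed set does not depend on $k$, so **one set of $z$ points works for every $k$** that satisfies the assumption. The data can be cleaned once, and different values of $k$ can then be compared on the same points.

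Small clusters appear as $k$ grows, however, and the assumption eventually fails. Can the guarantee be extended to $c\le1$, perhaps by removing more points? The optimal outliers for different values of $k$ can be disjoint, so it is not clear that any budget depending only on $z$ is enough.

### 1.1 Our Contributions

Call a detector *$k$-oblivious* if its output does not depend on $k$. It may be arbitrary in every other respect, and may even solve the problem for all $k$ before answering. We find the exact budget that such a detector needs.

**Theorem 1.1 (Informal).** *Suppose the optimal clusters are only known to have at least $s\le z$ points. Every $k$-oblivious detector that removes fewer than $D(z,s)$ points has unbounded ratio. With $D(z,s)+t$ removals, its ratio is at least $(z+1)/(t+1)$.*

**Theorem 1.2 (Informal).** *Removing $D(z,s)$ points suffices for a bounded ratio. If $s=1$, or $s=cz$ for a fixed $c\le 1$, then $D(z,s)+t$ removals give ratio $O(1+z/(t+1))$ in polynomial time.*

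For $s=cz$, the threshold is $(1+H_q)z-O(q)$, where $q=\lfloor1/c\rfloor$ and $H_q$ is the $q$-th harmonic number. Table 1 shows the resulting staircase, whose first step is the theorem of [9].

**Table 1.** Removals needed by a $k$-oblivious detector for a bounded ratio.

| Assumption | Necessary and sufficient | Source |
|---|---|---|
| $c>1$ | $z$ | [9] |
| $1/2<c\le1$ | $2z-1$ | Theorems 4.1 and 4.4 |
| $1/3<c\le1/2$ | $\frac52z-O(1)$ | Theorems 4.1 and 4.4 |
| $1/4<c\le1/3$ | $\frac{17}6z-O(1)$ | Theorems 4.1 and 4.4 |
| None | $\sum_{i\le z}\lfloor z/i\rfloor$ | Theorems 4.1 and 4.4 |

At a constant multiple of the divisor sum, the loss in cost becomes arbitrarily small.

**Theorem 1.3 (Informal).** *Every dataset has $O_\epsilon(z\log z)$ points whose removal is a $(1+\epsilon)$-approximate reduction to standard $k$-Means for all $k$ simultaneously.*

The $\Omega(z\log z)$ lower bound also holds for randomized detectors, and when the clustering step may use $O(k)$ centers (Appendix B.3).

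## 2 Related Work

### 2.1 Robust Clustering and Outlier Removal

Charikar et al. [3] introduced clustering with outliers. For a given $k$ and a finite set of candidate centers, robust $k$-Means has polynomial-time algorithms that respect both $k$ and $z$, with ratios $53.002+\epsilon$ [10] and $9+\epsilon$ [8].

Im et al. [7] gave a reduction to standard $k$-Means that removes $(3k+2)z$ points, or $2z$ points if the optimal clusters have size at least $3z$. Huang et al. [6] use the same size assumption. All of these algorithms use $k$ or the optimal cost for $k$. The work closest to ours is [9]. We know of no earlier lower bound on the size of an outlier set shared by all $k$, and no upper bound in terms of $z$ alone for $c\le1$.

### 2.2 Clustering for All $k$

Incremental and hierarchical clustering ask for nested solutions that are good for every $k$ [2, 5, 11, 12, 13]. For lower bounds on the price of a hierarchy, see [1]. Our upper bound uses the geometric cost scales and the nesting step from this literature, in particular [11]. Re-choosing the outliers so that the inliers occupy few parts of a partition also appears in [8].

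The divisor sum arises from the folklore fact that the $i$-th largest part of a partition of $z$ is at most $z/i$. A similar count underlies the lower bound of Chung and Graham [4] for graphs that contain all trees.

## 3 Preliminaries

### 3.1 Problem Definition

**Robust $k$-Means.** A dataset $X$ is a multiset of $n>z\ge1$ points in a metric space. Centers come from a set $F\supseteq X$, such as $X$ itself or the whole space. Define
$$f^k(Y)=\min_{C\subseteq F,\ |C|\le k}\ \sum_{x\in Y}d(x,C)^2,\qquad \mathrm{OPT}_k=\min_{Z\subseteq X,\ |Z|=z}f^k(X\setminus Z).$$
We assume that these minima are attained, as they are when $F$ is finite or a Euclidean space.

**Oblivious Reductions.** A value $k\in[n]$ is *$s$-admissible* if, in some optimal solution, every nonempty cluster has at least $s$ points. Every $k$ is $1$-admissible. A set $S\subseteq X$ *has ratio $\alpha$* if
$$f^k(X\setminus S)\le\alpha\cdot\mathrm{OPT}_k\quad\text{for every $s$-admissible }k.$$
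Let $\rho(z,s,B)$ be the infimum of the $\alpha$ such that every dataset has a set of at most $B$ points with ratio $\alpha$. It is $\infty$ if there is no such $\alpha$. In this notation, [9] shows that $\rho(z,cz,z)=O_c(1)$ for $c>1$.

### 3.2 Notations

**The Threshold.** Counting the pairs of positive integers $(i,a)$ with $i\le z/s$, $a\ge2$ and $ia\le z$ in two ways gives
$$D(z,s)=z+\sum_{a\ge2}\Big\lfloor\frac{z}{\max\{a,s\}}\Big\rfloor.\tag{1}$$
Let $\gamma(z,s)=\lfloor z/s\rfloor+1-z/s\in(0,1]$. This equals $1$ when $s=1$, and depends only on $c$ when $s=cz$.

**Clusterings.** A *clustering* $\mathcal P$ is a partition of all of $X$, together with a center in $F$ for each part. If $\phi(x)$ denotes the center of the part containing $x$, the *length* of $\mathcal P$ is
$$\|\mathcal P\|=\Big(\sum_{x\in X}d(x,\phi(x))^2\Big)^{1/2}.$$
A *chain* is a sequence of clusterings in which each partition refines the next.

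## 4 Main Results

We first construct the hard instance. We then give a matching detector and discuss its runtime.

### 4.1 The Lower Bound

**Theorem 4.1 (Restatement of Theorem 1.1).** *Let $1\le s\le z$ and $t\ge0$ be integers.*

*(a) If $B<D(z,s)$, then $\rho(z,s,B)=\infty$.*

*(b) If $B=D(z,s)+t$, then $\rho(z,s,B)\ge(z+1)/(t+1)$.*

*Both bounds hold for datasets on the real line.*

The instance contains one way to spend the outlier budget at each distance scale. Larger scales have fewer but heavier groups of points. The choice of $k$ determines which scale matters.

Fix a budget $B$, a target ratio $\alpha>0$, and a set of sizes $A\subseteq[z]$. A *stack* is a group of coincident points at a nonzero position. The dataset consists of:

- a *core* of $N>\max\{B,2z\}$ points at $0$;
- for each $a\in A$, exactly $n_a=\lfloor z/a\rfloor$ stacks of size $a$, at positions $R^a,2R^a,\dots,n_aR^a$;
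- for part (b) only, a *giant* stack of size $z+t+1$ at $R^{z+1}$.

Here $R$ is an integer with $R^2>8(\alpha+1)nz^2$. Such an $R$ exists because $n$ does not depend on $R$.

For $a\in A$, let $k_a$ be one plus the number of stacks of size greater than $a$. We divide $X$ into *$a$-blocks*. Each stack of size at least $a$ is a block. The core and all smaller stacks together form the *central* block. There are $k_a+n_a$ blocks.

**Lemma 4.2.** *Let $a\in A$ and $|S|<N$, and suppose that $f^{k}(X\setminus S)\le(\alpha+1)\mathrm{OPT}_{k_a}$. Then no cluster of an optimal $k$-Means solution for $X\setminus S$ meets two $a$-blocks. If $k=k_a$, then $S$ contains at least $n_a$ whole stacks of size at least $a$.*

*Proof.* The central block lies in $[0,zR^{a-1}]$, and the other blocks sit at distinct positive multiples of $R^a$. Since $R\ge2z$, different blocks are at distance at least $R^a/2$. Two points from different blocks therefore pay at least $R^{2a}/8$ in total if they share a center.

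Now discard the stacks of size $a$, using any remaining budget on the core. Place centers at $0$ and at all larger stacks. This shows that $\mathrm{OPT}_{k_a}\le nz^2R^{2a-2}$, so
$$(\alpha+1)\mathrm{OPT}_{k_a}<R^{2a}/8.$$
The first claim follows. If $k=k_a$, then $X\setminus S$ meets at most $k_a$ blocks, so $S$ contains at least $n_a$ blocks. None of them is central, because $|S|<N$. ∎

Next we check the size assumption.

**Lemma 4.3.** *Let $A=\{1\}\cup\{s,\dots,z\}$ and $a\in A$. Every optimal robust solution with $k_a$ centers has $k_a$ clusters, each with at least $s$ points.*

*Proof.* Let $Z$ be the outlier set of the solution. By Lemma 4.2, $Z$ contains $n_a$ whole stacks of size at least $a$. It cannot contain more, since $(n_a+1)a>z$. So exactly $k_a$ blocks survive. No cluster meets two blocks, so the surviving points of each block form exactly one cluster. The central cluster has at least $N-z\ge s$ points.

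**Case 1: $a=1$.** The set $Z$ has $z$ points and contains $z$ stacks, so it consists of the stacks of size one. All other stacks are intact and have size at least $s$.

**Case 2: $a\ge2$.** The central block contains all $z$ stacks of size one, and it loses at most $z-a$ points to $Z$. The central cluster therefore contains points at two different positions, and one of them has positive cost.

By optimality, every surviving stack of size at least $a$ has a center at its own position. If $Z$ contained a point of such a stack, we could restore that point for free and discard the point of positive cost instead. This contradicts optimality. Hence these stacks are intact and have size at least $a\ge s$. ∎

*Proof of Theorem 4.1.* Take $A$ as in Lemma 4.3, and suppose that $|S|\le B$ and $S$ has ratio $\alpha$. For every integer $a\ge1$, let $m_a$ be the number of whole stacks of size at least $a$ in $S$. The whole stacks in $S$ contain $\sum_{a\ge1}m_a$ points.

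By Lemmas 4.2 and 4.3, $m_a\ge\lfloor z/a\rfloor$ for all $a\in A$. Since $m_a$ is nonincreasing, (1) gives
$$\sum_{a=1}^z m_a\ \ge\ m_1+\sum_{a=2}^z m_{\max\{a,s\}}\ \ge\ D(z,s).\tag{2}$$
As $\alpha$ was arbitrary, this proves (a).

For (b), suppose first that $S$ contains the giant stack. Then $m_a=1$ for $z<a\le z+t+1$, and (2) gives $|S|>B$, a contradiction. So $S$ spends at least $D(z,s)$ points on other stacks, and takes at most $t$ points from the giant one.

Put $U=R^{z+1}$. The set $X\setminus S$ has at least $z+1$ points at $U$ and at least $N-B$ points at $0$. On the other hand, a robust solution can discard $z$ points at $U$ and put its center at $0$. Therefore
$$f^1(X\setminus S)\ge\frac{(z+1)(N-B)}{z+1+N-B}\,U^2,\qquad \mathrm{OPT}_1\le\Big(t+1+\frac{nz^2}{R^2}\Big)U^2.$$
The value $k=1$ is admissible. If $\alpha<(z+1)/(t+1)$, choosing $N$ and then $R$ large enough gives a contradiction. ∎

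**Randomized detectors.** Suppose that a detector with budget $B$ achieves ratio $\alpha$ with probability at least $p$ for each admissible $k$ separately. Then $\mathbb E[m_a]\ge p\lfloor z/a\rfloor$ for $a\in A$. Summing as in (2) gives $B\ge p\,D(z,s)$.

### 4.2 A Matching Detector

**Theorem 4.4 (Restatement of Theorem 1.2, Existence).** *For all integers $s\ge1$ and $t\ge0$,*
$$\rho\big(z,s,D(z,s)+t\big)\le729\cdot\max\Big\{\frac{6z}{t+1},\ \frac2{\gamma(z,s)}\Big\}.$$

The detector does not have to find the true outliers for each $k$. Removing any whole cluster frees a center, and that center can serve a group of outliers that was left in place. So only the *number* of removed parts matters. We build a chain of clusterings and remove enough parts from each.

One difficulty is that a robust solution may discard most of a part without discarding all of it. We handle this with a parameter $\theta\in[0,1)$. A family $\mathcal M$ of disjoint sets is *light* if it is empty or
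$$\sum_{P\in\mathcal M}|P|-\theta\max_{P\in\mathcal M}|P|\le z.$$
The left side is nondecreasing in each $|P|$. So a light family stays light when members are shrunk or deleted. It also stays light when members are merged.

Let $\mu(\mathcal P)$ be the largest number of parts of $\mathcal P$ that form a light family. Then the $\mu(\mathcal P)$ smallest parts form a light family. Let $\kappa(\mathcal P)=|\mathcal P|-\mu(\mathcal P)$ be the number of other parts.

> **Algorithm 1.** Outlier removal along a chain $\mathcal P_0,\dots,\mathcal P_L$.
>
> 1. Set $S\gets\emptyset$.
> 2. For $\ell=L,L-1,\dots,0$:
>    - Mark the $\mu(\mathcal P_\ell)$ smallest parts of $\mathcal P_\ell$.
>    - While $S$ contains fewer than $\mu(\mathcal P_\ell)$ parts of $\mathcal P_\ell$, add to $S$ a smallest marked part of $\mathcal P_\ell$ that is not yet in $S$.
> 3. Return $S$.

For each $\ell$, the set $X\setminus S$ meets at most $\kappa(\mathcal P_\ell)$ parts of $\mathcal P_\ell$. Hence
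$$f^k(X\setminus S)\le\|\mathcal P_\ell\|^2\quad\text{whenever }\kappa(\mathcal P_\ell)\le k.\tag{3}$$
The next lemma bounds $|S|$ independently of $L$.

**Lemma 4.5.** *Suppose that the parts of $\mathcal P_0$ of size less than $s$ contain at most $z$ points in total. Then*
$$|S|\le D_\theta(z,s):=z+\sum_{a\ge2}\Big\lfloor\frac z{\max\{a,s\}}+\theta\Big\rfloor.$$

*Proof.* Call the sets added to $S$ *picks*. The partitions are processed from coarse to fine, so every earlier pick is a union of parts of the current partition. In particular, the picks are disjoint.

Call a set *small* if it has fewer than $s$ points. The small parts of any $\mathcal P_\ell$ are unions of small parts of $\mathcal P_0$, so they contain at most $z$ points in total. They form a light family, and hence all of them are marked.

Consider the moment just after a pick $P$ is made in $\mathcal P_\ell$. At this moment $S$ contains at most $\mu(\mathcal P_\ell)$ parts, so
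$$\#\{\text{unmarked parts inside }S\}\le\#\{\text{marked parts outside }S\}.$$
We can therefore give every pick $Q$ made so far a *witness*:

- If all parts inside $Q$ are marked, the witness is $Q$ itself.
- Otherwise, the witness is a marked part outside $S$, with distinct parts used for distinct picks. Such a part has at least $|P|$ points, by the choice of $P$.

The witnesses are disjoint unions of marked parts, so they form a light family.

Let $m_a$ be the total number of picks of size at least $a$. If $m_a>0$, apply the construction just after the last such pick. It gives $m_a$ witnesses of size at least $a$, so $(m_a-\theta)a\le z$. Thus, for every $a\ge1$,
$$m_a\le\lfloor z/a+\theta\rfloor.\tag{4}$$

Let $\sigma$ be the total size of the small picks. We claim that
$$\sigma+m_s\le z.\tag{5}$$
This is trivial if there are no picks. Otherwise, apply the construction just after the final pick. Every small pick is its own witness, and each of the other $m_s$ picks has a nonempty witness.

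If all witnesses are small, they contain at most $z$ points in total, which gives (5). Otherwise, the largest witness $W$ belongs to a pick that is not small. Lightness then gives
$$z\ge\sigma+(m_s-1)+(1-\theta)|W|>\sigma+m_s-1,$$
and (5) follows by integrality.

Finally, $|S|=\sigma+m_s+\sum_{a\ge2}m_{\max\{a,s\}}$. Substituting (4) and (5) proves the lemma. ∎

For the rest of this section, $\theta>0$. We construct the chain one step at a time.

**Lemma 4.6.** *Let $\|\mathcal P\|\le e$, and let $(C,Z)$ be a robust solution with at most $k$ centers and cost at most $w^2$. Then there is a chain $\mathcal P,\mathcal P',\mathcal P''$ with*
$$\kappa(\mathcal P')\le k+1,\quad\|\mathcal P'\|\le2e+w,\qquad \kappa(\mathcal P'')\le k,\quad\|\mathcal P''\|\le\frac{2e+w}{\sqrt\theta}.$$

*Proof.* Let $h(x)=d(\phi(x),C)$, which is constant on each part of $\mathcal P$. Since $h(x)\le d(x,\phi(x))+d(x,C)$, Minkowski's inequality gives $\sum_{x\notin Z}h(x)^2\le(e+w)^2$.

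List the points in nonincreasing order of $h$, keeping each part consecutive. Let $Z'$ be the first $z$ points. Then
$$\sum_{x\notin Z'}h(x)^2\le(e+w)^2,$$
and at most one part $Q$ meets both $Z'$ and its complement.

To obtain $\mathcal P'$, reassign each part disjoint from $Z'$ to the point of $C$ nearest to its center. Merge the reassigned parts that receive the same point of $C$. The distance of a reassigned point $x$ to its center grows by at most $h(x)$, so $\|\mathcal P'\|\le e+(e+w)$. The parts inside $Z'$ form a light family, and there are at most $k+1$ other parts.

**Case 1: $Q$ does not exist, or $|Q\setminus Z'|\le\theta|Q|$.** The parts that meet $Z'$ form a light family, and there are at most $k$ others. Take $\mathcal P''=\mathcal P'$.

**Case 2: $|Q\setminus Z'|>\theta|Q|$.** Obtain $\mathcal P''$ by also reassigning and merging $Q$ in the same way. Then $\kappa(\mathcal P'')\le k$. Moreover,
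$$\sum_{x\in Q}h(x)^2\le\theta^{-1}\sum_{x\in Q\setminus Z'}h(x)^2,$$
so $\|\mathcal P''\|\le e+(e+w)/\sqrt\theta$. ∎

If we always continued from $\mathcal P''$, the factors $1/\sqrt\theta$ would compound. We use $\mathcal P''$ only when the next cost scale is large enough to absorb its length.

**Lemma 4.7.** *Let $\mathcal P_0$ be a clustering and let $\mathcal K\subseteq[n]$. For each $k\in\mathcal K$, suppose we have a robust solution with at most $k$ centers and cost at most $v_k^2$, where $v_k\ge\|\mathcal P_0\|$ and $v_k$ is nonincreasing in $k$. Then there is a chain starting at $\mathcal P_0$ that contains, for each $k\in\mathcal K$, a clustering with $\kappa\le k$ and length at most $27v_k/\sqrt\theta$.*

*Proof.* Round each positive $v_k$ up to a power of $3$, and leave zeros unchanged. Let $w_1<\dots<w_m$ be the distinct rounded values, and let $k_i$ be the least $k$ with rounded value $w_i$. Then $w_{i+1}\ge3w_i$ and $k_{i+1}<k_i$.

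We maintain that, before stage $i$, the last clustering in the chain has length at most $w_i$. This holds for $i=1$. In stage $i$, apply Lemma 4.6 to this clustering and the solution for $k_i$. We obtain $\mathcal P_i'$ and $\mathcal P_i''$, of lengths at most $3w_i$ and $3w_i/\sqrt\theta$.

Append $\mathcal P_i'$ to the chain. Then append $\mathcal P_i''$ if $i=m$ or $3w_i/\sqrt\theta\le w_{i+1}$. The invariant is preserved either way.

Now let $k$ have rounded value $w_i$, so that $k\ge k_i$ and $w_i\le3v_k$. If $\mathcal P_i''$ was appended, it has the required properties. Otherwise $\mathcal P_{i+1}'$ has them, because
$$\kappa(\mathcal P_{i+1}')\le k_{i+1}+1\le k,\qquad\|\mathcal P_{i+1}'\|\le3w_{i+1}<\frac{9w_i}{\sqrt\theta}\le\frac{27v_k}{\sqrt\theta}.\qquad∎$$

*Proof of Theorem 4.4.* Set
$$\theta=\min\Big\{\frac{t+1}{6z},\ \frac{\gamma(z,s)}2\Big\}\le\frac12.$$
Let $\mathcal K$ be the set of admissible values, which we may assume is nonempty. For the largest of them, take an optimal solution whose nonempty clusters have at least $s$ points. Let $\mathcal P_0$ consist of these clusters and the $z$ outliers, each outlier being a singleton centered at itself.

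Apply Lemma 4.7 with $v_k=\sqrt{\mathrm{OPT}_k}$, and run Algorithm 1. By (3), the output has ratio $729/\theta$. By Lemma 4.5, its size is at most $D_\theta(z,s)$.

It remains to show that $D_\theta(z,s)\le D(z,s)+t$. A term with denominator $b=\max\{a,s\}$ exceeds the corresponding term of (1) only if there is an integer $i\in(z/b,\,z/b+\theta]$. The excess is then one. This does not happen for $b=s$, since $\theta<\gamma(z,s)$. Every other $b$ occurs only once, so it suffices to count the pairs $(i,b)$.

For such a pair, $1\le ib-z\le\theta b$. Hence $b\ge1/\theta$ and $i\le z/b+\theta\le2\theta z$. For fixed $i$, the integer $b$ lies in $(z/i,\,z/(i-\theta)]$, an interval of length at most $2\theta z/i^2$. The number of pairs is therefore at most
$$\sum_{1\le i\le2\theta z}\Big(1+\frac{2\theta z}{i^2}\Big)\le\Big(2+\frac{\pi^2}3\Big)\theta z<t+1.\qquad∎$$

Using several chains in place of one removes almost all of the loss. The proof is in Appendix B.1.

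**Theorem 4.8 (Restatement of Theorem 1.3).** *For every dataset and every $0<\epsilon\le1$, there is a set $S$ with*
$$|S|=O\Big(\frac{\log(2/\epsilon)}{\epsilon}\cdot z\Big(\log z+\frac1\epsilon\Big)\Big)$$
*such that $f^k(X\setminus S)\le(1+\epsilon)\mathrm{OPT}_k$ for all $k$.*

### 4.3 Runtime Analysis

The construction runs in polynomial time once $\mathcal P_0$ and the robust solutions are available. Approximate solutions suffice. For $s>1$, we obtain $\mathcal P_0$ from KNN distances using the next lemma, which is proved in Appendix B.2.

**Lemma 4.9.** *Let $1\le K\le s\le z$. In polynomial time one can compute a clustering $\mathcal P_0$ whose parts of size less than $K$ contain at most $z$ points in total, and which satisfies*
$$\|\mathcal P_0\|^2\le\frac{40z}{s-K+1}\,\mathrm{OPT}_k\quad\text{for every $s$-admissible }k.$$

**Theorem 4.10 (Restatement of Theorem 1.2, Runtime).** *Suppose robust $k$-Means has a polynomial-time $\beta$-approximation. Let $s\le z$, $q=\lfloor z/s\rfloor$ and $\gamma=\gamma(z,s)$. In polynomial time one can find a set of at most $D(z,s)+t$ points whose ratio exceeds the bound of Theorem 4.4 by a factor of at most*

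- *$\beta$, if $s=1$;*
- *$2\max\{\beta,\,80(q+1)^2/\gamma\}$, in general.*

*Proof.* Run the approximation algorithm for every $k\in[n]$. Let $u_k^2$ be the least cost found with at most $k$ centers. Follow the proof of Theorem 4.4 with $\mathcal K=[n]$ and $v_k=\max\{u_k,\|\mathcal P_0\|\}$.

For $s=1$, let $\mathcal P_0$ consist of singletons, so that its length is zero.

In general, take $\mathcal P_0$ from Lemma 4.9 with $K=\big\lceil\frac12\big(s+\frac z{q+1}\big)\big\rceil$. Use $K$ in place of $s$ in Lemma 4.5 and in the choice of $\theta$. Since $z/(q+1)<K\le s$, we have $\lfloor z/K\rfloor=q$ and hence $D(z,K)=D(z,s)$. Moreover,
$$\gamma(z,K)\ge\frac\gamma2,\qquad s-K+1\ge\frac{\gamma s}{2(q+1)}\ge\frac{\gamma z}{2(q+1)^2}.$$
So $1/\theta$ at most doubles, and $v_k^2\le\max\{\beta,80(q+1)^2/\gamma\}\,\mathrm{OPT}_k$ for every $s$-admissible $k$. ∎

For finite $F$, one may take $\beta=9+\epsilon$ by [8, Theorem 1.1].

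## 5 Conclusion

The condition $c>1$ in the KNN guarantee of [9] cannot be weakened for any $k$-oblivious detector that removes $z$ points. For smaller clusters, the necessary budget rises along a harmonic staircase up to the divisor sum. That budget is also sufficient, however large the dataset is and however many values of $k$ are considered.

# Appendix

## A Future Work

1. **Simpler detectors.** Our detector calls a robust clustering algorithm, and its constants are large. Can a rule that uses only KNN distances achieve a constant ratio with $O(z\log z)$ removals?
2. **Ratios near one.** Theorem 4.8 is an existence result, and we do not know its optimal dependence on $\epsilon$. Do $z\ln z+O_\epsilon(z)$ removals suffice?
3. **Bounded spread.** The instance in Section 4.1 has coordinates exponential in $z$. The exact budget as a function of the spread remains open.

## B Deferred Proofs

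### B.1 Proof of Theorem 4.8

Let $\theta=1/(1+\epsilon)$, and let $M$ be the least integer with $(1+\epsilon)^M\ge6/\epsilon$. Then $M=O(\epsilon^{-1}\log(2/\epsilon))$.

Round each positive $\sqrt{\mathrm{OPT}_k}$ up to a power of $1+\epsilon$. Divide the values of $k$ into $M$ classes according to the exponent modulo $M$. Values with $\mathrm{OPT}_k=0$ have rounded value zero and join the first class.

Fix a class. Let $w_1<w_2<\cdots$ be its rounded values, and let $k_i$ be the least $k$ with value $w_i$. Then $6w_i\le\epsilon w_{i+1}$.

Start a chain at the clustering into singletons. In stage $i$, apply Lemma 4.6 to the last clustering and an optimal solution for $k_i$, and append $\mathcal P_i''$. By induction, the input to stage $i$ has length at most $\epsilon w_i$, since
$$\|\mathcal P_i''\|\le(1+2\epsilon)\sqrt{1+\epsilon}\;w_i\le6w_i\le\epsilon w_{i+1}.$$

Run Algorithm 1 on this chain. By (3), its output achieves ratio $(1+2\epsilon)^2(1+\epsilon)^3$ for every $k$ in the class. Its size is at most
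$$D_\theta(z,1)\le D(z,1)+2z/\epsilon,$$
because each term grows by at most one and the terms with $a>z/(1-\theta)$ vanish.

Let $S$ be the union of the $M$ outputs. Removing more points never increases $f^k$, so $S$ works for all $k$. Rescaling $\epsilon$ by a constant completes the proof. ∎

### B.2 Proof of Lemma 4.9

Let $\Gamma(x)$ consist of the $K$ points nearest to $x$, including $x$. Let $r_x$ be the largest distance from $x$ to a point of $\Gamma(x)$.

We use a greedy scan in the style of Mettu and Plaxton [12]. Process the points in nondecreasing order of $r_x$. Make $x$ a *pivot* if all earlier pivots are at distance more than $2r_x$. The pivots have two properties:

- Every point $x$ has a pivot $p$ with $r_p\le r_x$ and $d(x,p)\le2r_x$.
- Every point of $\Gamma(p)$ has $p$ as its unique nearest pivot, since distinct pivots satisfy $d(p,p')>2\max\{r_p,r_{p'}\}$.

For each nonempty prefix $\Pi$ of the pivot list, form a clustering as follows. Among the points outside $\bigcup_{p\in\Pi}\Gamma(p)$, the $z$ farthest from $\Pi$ become singletons centered at themselves. If there are fewer than $z$ such points, all of them do. Every other point joins its nearest pivot in $\Pi$, so the part of each pivot has at least $K$ points. Return the shortest of these clusterings.

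To bound its length, fix an admissible $k$ and a corresponding optimal solution. For a nonempty cluster $P$ with center $c_P$ and cost $W_P$, put
$$\delta_P^2=\frac{W_P}{|P|-K+1}.$$
The $K$ points of $P$ nearest to $c_P$ lie within $\delta_P$ of it, so each of them has $r_x\le2\delta_P$. Hence some pivot $p$ satisfies $r_p\le2\delta_P$ and $d(p,c_P)\le5\delta_P$.

Let $\Pi$ be the prefix of pivots with $r_p\le2\max_P\delta_P$. Put $\eta=s/(s-K+1)\ge1$, so that $|P|\delta_P^2\le\eta W_P$. Minkowski's inequality gives
$$\sum_{x\in P}d(x,\Pi)^2\le(1+5\sqrt\eta)^2W_P\le36\eta W_P.$$

An optimal outlier in $\bigcup_{p\in\Pi}\Gamma(p)$ pays at most $4\max_P\delta_P^2\le4\,\mathrm{OPT}_k/(s-K+1)$. The other optimal outliers could all be made singletons, and the algorithm's choice of singletons is at least as good. The squared length is therefore at most
$$\frac{36s+4z}{s-K+1}\,\mathrm{OPT}_k\le\frac{40z}{s-K+1}\,\mathrm{OPT}_k.\qquad∎$$

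### B.3 Extra Centers and a Bounded Range of $k$

**Theorem B.1.** *Let $\lambda\ge1$ and $2\le k_{\max}\le z$ be integers, and let $\alpha>0$. There is a dataset on the real line with the following property. If $f^{\lambda k}(X\setminus S)\le\alpha\,\mathrm{OPT}_k$ for all $k\le k_{\max}$, then*
$$|S|\ge\frac z2\big(\lfloor\log_{8\lambda}k_{\max}\rfloor-1\big).$$

*Proof.* Put $r=8\lambda$. Use the instance of Section 4.1 without the giant stack, with $A$ equal to the set of powers of $r$ in $[z/k_{\max},\,z/r]$. Then $|A|\ge\lfloor\log_rk_{\max}\rfloor-1$. Take $N$ larger than the claimed bound, so that we may assume $|S|<N$.

For $a\in A$ we have $z/a\ge r\ge8$, and hence
$$k_a\le\frac z{ar}+\frac z{a(r-1)}\le\frac{2z}{7\lambda a}\le k_{\max},\qquad n_a\ge\frac{7z}{8a}.$$
By Lemma 4.2, $X\setminus S$ meets at most $\lambda k_a$ of the $a$-blocks. So $S$ contains at least $n_a-\lambda k_a\ge z/(2a)$ stacks of size exactly $a$. Summing their sizes over $a\in A$ proves the bound. ∎

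For $k_{\max}\ge(8\lambda)^2$, this bound is tight up to a constant factor.

- For $\lambda\ge2$, remove the optimal outliers for $\lambda,\lambda^2,\dots,\lambda^{\lceil\log_\lambda k_{\max}\rceil}$ centers. For each $k\le k_{\max}$, one of these values lies in $[k,\lambda k]$, so the ratio is $1$.
- For $\lambda=1$, follow the proof of Theorem 4.4 with $s=1$, $\theta=1/2$ and $\mathcal K=[k_{\max}]$. All but at most $k_{\max}$ picks lie within the $z$ outliers of $\mathcal P_0$. By (4), the $i$-th largest pick has size at most $z/(i-\frac12)$. So $z\ln k_{\max}+O(z)$ removals give a constant ratio.

## C Extensions to $k$-Median and $k$-Center

We state the extensions for $s=1$. Lemma 4.2 holds for both objectives once $R$ is large enough. The optimum is at most $nzR^{a-1}$, whereas a cluster that meets two blocks costs at least $R^a/4$. So fewer than $D(z,1)$ removals again give an unbounded ratio.

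**Robust $k$-Median.** Define length using the $\ell_1$ norm. Lemmas 4.6 and 4.7 then hold with $\theta$ in place of $\sqrt\theta$. With $D(z,1)+t$ removals, the ratio is at most $27\max\{6z/(t+1),2\}$.

**Robust $k$-Center.** Define length using the $\ell_\infty$ norm, and take $\theta=0$. In Case 2 of Lemma 4.6, the set $Q\setminus Z'$ is nonempty, so $h\le e+w$ on all of $Q$. Thus $\|\mathcal P''\|\le2e+w$. In Lemma 4.7 we can then always append $\mathcal P_i''$, whose length is at most $3w_i\le9v_k$. Hence $\sum_{i\le z}\lfloor z/i\rfloor$ removals give ratio $9$ for all $k$ simultaneously, and with one removal fewer the ratio is unbounded.
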